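\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\gr}{gr}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}

\title{Observability of compressible Navier-Stokes flows\\ from the density alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the velocity of an unforced, viscous, barotropic fluid in a periodic domain can be recovered from its density. For the system linearized at a constant state it cannot, since the incompressible part of the velocity is invisible. Our main result settles the question for the nonlinear system in two dimensions, among global smooth solutions with bounded derivatives, density bounded below and known total momentum. Such a solution is determined by its density for $t\ge0$ if and only if it is not a plane wave. The flow need not be small or generic. We exclude countably many values of the total mass; rational values of the mass and the parameters are always allowed. In every dimension we also prove a universal identity $Q[\rho]\,u=P[\rho]$, where $P$ and $Q$ are polynomials in the pressure and the derivatives of the density. It determines the velocity for an open dense set of initial data. When $Q[\rho]\ne0$ almost everywhere, it gives an observer, driven by the exact density, whose error decays faster than any exponential.
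\end{abstract}

\noindent{\bf Key words.} Data assimilation; Observability; Observer; Compressible Navier-Stokes equation

\noindent{\bf AMS subject classifications.} 93C20; 93B07; 35Q30; 35B40

\section{Introduction}\label{sec-intro}

In data assimilation, one usually measures only some of the fields that make up the state of a fluid, and relies on the equations of motion to supply the others. The first question is then observability: do the measured fields determine the state? The case of a single scalar field has been of interest at least since Charney, Halem and Jastrow \cite{CHJ} proposed to infer the wind from temperature records.

Apte, Auroux and Ramaswamy \cite{AAR} studied observers for the barotropic compressible Navier-Stokes system in a periodic box, linearized at a constant state. With velocity observations, they obtained any prescribed decay rate on any finite set of Fourier modes. With density observations they found an obstruction in dimension $n\ge2$: the divergence-free modes have no effect on the density, and their decay rate cannot be changed by the feedback. The aim of this paper is to find how much of this obstruction remains in the nonlinear system.

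Some of it certainly remains. If a flow depends on only one space variable, its transverse velocity is a passive quantity and can be changed without changing the density. Our main result, theorem~\ref{main}, says that in two dimensions nothing else is lost: \emph{two distinct flows with the same density are both plane waves}. The flows are assumed to be global and smooth, with bounded derivatives, density bounded below and equal total momentum, and the density is observed for all $t\ge0$. A countable set of values of the mass is excluded by an explicit condition. In any dimension, and for all parameters, theorem~\ref{formula} shows that the velocity is a fixed rational function of the pressure and of finitely many derivatives of the density, wherever the denominator does not vanish. If the denominator is nonzero almost everywhere, this gives a nudging observer which converges faster than any exponential in all modes (proposition~\ref{observer}).

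There are several related works. For the one-dimensional barotropic Euler equations, where there is no transverse velocity, Giesselmann, Gugat and Kunkel \cite{GGK} construct observers from the measurement of one field. Auroux and Bonnabel \cite{AB} use height measurements for the linearized shallow water equations. For the multi-dimensional compressible Navier-Stokes system, the convergence results of Feireisl \cite{Fe} and of Feireisl, Petcu and She \cite{FPS} use observations of both density and velocity. Recovery from temperature alone is proved in \cite{FLT} for a planetary geostrophic model. Numerical reconstructions of the velocity from a scalar can be found in \cite{ZP,ZLD}; the second paper also discusses the invisible shear modes. We know of no earlier result which recovers the velocity of a multi-dimensional solution of the nonlinear compressible Navier-Stokes system from its density.

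The physical mechanism is classical: vorticity generates and scatters sound \cite{Li,CK,LR}. The difficulty is to exclude every cancellation between these effects. Cancellations do occur at quadratic order. For instance, the pressure generated by two shear waves depends only on the product of their amplitudes. We use long time expansions in the manner of Foias and Saut \cite{FS}, with the difference that here the spectrum has a finite accumulation point. We then isolate extreme Fourier modes, an idea used for the Euler equation in \cite{EHS}, and follow their interactions beyond quadratic order. Theorem~\ref{formula} is a statement of algebraic observability in the sense of Diop and Fliess \cite{DF}; see \cite{BHO} for such methods in parameter identification for PDE.

The paper is organized as follows. Section~\ref{sec-model} contains the model, the main result and the linear spectrum. Section~\ref{sec-long} studies the long time behavior of solutions, and section~\ref{sec-proof} proves the main result. The formula for the velocity and the observer are in section~\ref{sec-nd}. Section~\ref{sec-conclude} lists some open questions.

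\section{Compressible Navier-Stokes equations and density observations}\label{sec-model}

As in \cite{AAR}, we consider on $[0,1]^n$, with periodic boundary conditions, the system
\begin{equation}\label{NS}
\rho_t+\dv(\rho u)=0,\qquad \rho\,[u_t+(u\cdot\nabla)u]+\nabla p(\rho)=\cL u,
\end{equation}
where $\cL=\mu\Delta+(\lambda+\mu)\nabla\dv$ and $p(\rho)=\rho^\gamma$. We assume $\gamma\ge1$, $\mu>0$ and $\lambda+2\mu/3\ge0$, and we put $\nu=\lambda+2\mu$. The mass $\rho_0=\int\rho$ and the momentum $\int\rho u$ are conserved. The norm $\|\cdot\|$ is that of $L^2$.

\begin{definition}
A solution is \emph{regular} if it is smooth for $t\ge0$, if $\inf\rho>0$, and if $\rho$, $u$ and each of their derivatives are bounded. It is a \emph{plane wave} if, for some $k\in\Z^n\setminus\{0\}$, both $\rho$ and $u$ depend on $x$ only through $k\cdot x$.
\end{definition}

The energy method of \cite{MN} gives regular solutions for smooth data near a constant state, but we do not assume smallness. Until section~\ref{sec-nd} we take $n=2$.

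\subsection{Main result}

Define
\[
\beta=\frac\mu\nu\in\Big(0,\frac34\Big],\qquad c=\frac{\gamma\rho_0^{\gamma+1}}{4\pi^2\nu^2}.
\]

\begin{assumption}\label{ass}
The number $c$ is transcendental over $\Q(\beta,\gamma)$.
\end{assumption}

For a given fluid, this excludes countably many values of $\rho_0$. Since $\pi$ is transcendental, it holds whenever $\gamma,\mu,\lambda$ and $\rho_0$ are rational.

\begin{theorem}\label{main}
Let $n=2$, and let $(\rho,u)$ be a regular solution of \eqref{NS} satisfying assumption~\ref{ass}. The following are equivalent.
\begin{enumerate}
\item[(i)] $(\rho,u)$ is the only regular solution with the density $\rho$ for $t\ge0$ and the total momentum $\int\rho u$.
\item[(ii)] $(\rho,u)$ is not a plane wave.
\end{enumerate}
\end{theorem}

Knowledge of the total momentum is the nonlinear counterpart of the assumption on the mean velocity in \cite{AAR}. The theorem has the following consequence for discrete and noisy observations.

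\begin{corollary}
Let $(\rho,u)$ be as in theorem~\ref{main}, and not a plane wave. Let $\mathcal K$ be a set of regular solutions with the same total momentum as $(\rho,u)$, a common positive lower bound on the density, and a common bound in each $C^j$ norm. For every $j$ and $\varepsilon>0$, there are finitely many points $(t_i,x_i)$ and $\delta>0$ such that, for $(\hat\rho,\hat u)\in\mathcal K$,
\[
\max_i|(\hat\rho-\rho)(t_i,x_i)|\le\delta\quad\Longrightarrow\quad\|(\hat\rho-\rho,\hat u-u)(0)\|_{C^j}\le\varepsilon .
\]
\end{corollary}

\begin{proof}
Take a dense sequence of points. If the claim fails, then for each $N$ there is a counterexample for the first $N$ points and $\delta=1/N$. A subsequence converges locally in $C^\infty$ to a regular solution with the same density and momentum as $(\rho,u)$, but with different initial data. This contradicts theorem~\ref{main}.
\end{proof}

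The theorem is proved in section~\ref{sec-proof}. By a Galilean transformation we make the total momentum zero. We then use the variables $2\pi x$, $4\pi^2\nu t/\rho_0$ and $\rho/\rho_0$, and rescale the velocity accordingly. The period becomes $2\pi$, the mean density becomes $1$, and \eqref{NS} holds with
\[
\cL=\beta\Delta+(1-\beta)\nabla\dv,\qquad p(\rho)=c\rho^\gamma/\gamma .
\]
This normalization and assumption~\ref{ass} are in force until the end of section~\ref{sec-proof}.

\subsection{Spectral analysis}

Put $r=\rho-1$, $q=\rho u$ and $z=(r,q)$. Then $z$ has mean zero, and
\begin{equation}\label{eqz}
z_t=\mathcal Az+\mathcal N(z),\qquad\mathcal Az=(-\dv q,\ \cL q-c\nabla r).
\end{equation}
Here $\mathcal N(z)$ is a sum of space derivatives of smooth functions of $z$ which vanish to second order at $0$. For each $k\in\Z^2\setminus\{0\}$, the linear system has three independent solutions of the form $(r_0,q_0)e^{ik\cdot x-\omega t}$:
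\begin{itemize}
\item one \emph{shear mode}, with $\omega=\beta|k|^2$, $r_0=0$ and $k\cdot q_0=0$;
\item two \emph{acoustic modes}, with $q_0=-i\omega r_0k/|k|^2$ and
\begin{equation}\label{disp}
c=\omega-\frac{\omega^2}{|k|^2},\qquad\text{that is,}\qquad\omega=\omega_k^\pm=\tfrac12\Big(|k|^2\pm\sqrt{|k|^4-4c|k|^2}\Big).
\end{equation}
\end{itemize}
We call $k$ the wave vector, $\omega$ the exponent and $(k,\omega)$ the \emph{index}. Only finitely many exponents are not real. For large $|k|$, the \emph{slow} exponents $\omega_k^-=c+O(|k|^{-2})$ decrease strictly to $c$. The other two satisfy $\Re\omega\ge\min(\beta,\frac12)|k|^2$.

Let $\F$ be the algebraic closure of $\Q(\beta,\gamma)$ in $\mathbb C$, so that $c\notin\F$.

\begin{lemma}\label{arith}
(i) Shear exponents belong to $\F$, and acoustic exponents are transcendental over $\F$. For each $k$, the three exponents are distinct.

(ii) Let $\omega$ and $a\omega+b$ be acoustic exponents for $k$ and $k'$, where $a,b\in\F$ and $a\ne-1$. Then $a=1$, $b=0$ and $|k|=|k'|$.

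(iii) Two distinct mode indices are never positive rational multiples of each other.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{disp}; a double root would equal $|k|^2/2\in\F$. In (ii), the relation
\[
X-X^2/|k|^2=(aX+b)-(aX+b)^2/|k'|^2
\]
holds at $X=\omega$, hence identically. Comparing critical values gives $|k|=|k'|$. Comparing coefficients then gives $a=1$ and $b=0$. Part (iii) is clear for two shear modes, and otherwise follows from (i) and (ii).
\end{proof}

\subsection{Two flows with the same density}

Let $(\rho,u)$ and $(\rho,\tilde u)$ be two solutions, and let $z,\tilde z$ be the corresponding variables. Put
\[
m=\rho(\tilde u-u),\qquad Z=(s,U)=\Big(1-\frac1\rho,\ \frac{u+\tilde u}2\Big).
\]
Thus $Z=(z+\tilde z)/2$ up to quadratic terms. Subtracting the equations gives
\begin{equation}\label{eqm}
\dv m=0,\qquad m_t=\beta\Delta m+\Gamma(m,Z),
\end{equation}
where $\Gamma(m,Z)=-\dv(m\otimes U+U\otimes m)-\cL(sm)$. Taking the divergence, we obtain the constraint
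\begin{equation}\label{constraint}
B(m,Z):=2\dv\big((m\cdot\nabla)U\big)+\Delta(m\cdot\nabla s)=0 .
\end{equation}
Both $\Gamma$ and $B$ are bilinear with constant coefficients, and
\begin{equation}\label{symbol}
B\big(m_0e^{ik\cdot x},(s_0,U_0)e^{il\cdot x}\big)=i(m_0\cdot l)\big[2i(k+l)\cdot U_0-|k+l|^2s_0\big]e^{i(k+l)\cdot x}.
\end{equation}

\begin{lemma}\label{nonzero}
Let $m$ be the momentum of a nonzero shear mode with wave vector $k$, and let $Z$ be a nonzero mode with wave vector $l$. Then $B(m,Z)=0$ if and only if $k$ and $l$ are parallel.
\end{lemma}

\begin{proof}
The factor $m_0\cdot l$ vanishes exactly when $k$ and $l$ are parallel. Suppose that they are not. For a shear mode, the bracket in \eqref{symbol} is $2ik\cdot U_0\ne0$. For an acoustic mode, it is $s_0\big(2\omega(k+l)\cdot l/|l|^2-|k+l|^2\big)$. This is nonzero, since $\omega\notin\F$ and $k+l\ne0$.
\end{proof}

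\section{Theoretical study of the long time behavior}\label{sec-long}

We write $f=O(e^{-St})$ if $f$ and each of its derivatives in $(t,x)$ satisfy such a bound, uniformly in $x$. The decay rate $\sigma(f)$ is the supremum of these $S$.

\subsection{Upper and lower bounds}

\begin{lemma}\label{decay}
Let $z,\tilde z$ be regular solutions with mean density $1$ and zero momentum, not necessarily with the same density. Then $z,\tilde z=O(e^{-\sigma_0t})$ for some $\sigma_0>0$. If $z\ne\tilde z$, then $\sigma(\tilde z-z)<\infty$.
\end{lemma}

\begin{proof}
The upper bound is standard. Let $\Pi''=p'/\rho$ and $\Pi(1)=\Pi'(1)=0$. The energy $\mathcal E=\int(\frac12\rho|u|^2+\Pi(\rho))$ satisfies $\mathcal E'\le-\beta\|\nabla u\|^2$, and $\int\rho u=0$ gives $\|u\|\le C\|\nabla u\|$. The quantity $I=\int q\cdot\nabla(-\Delta)^{-1}r$ satisfies $I'\le-C^{-1}\|r\|^2+C\|\nabla u\|^2$. For small $\delta>0$, the sum $\mathcal E+\delta I$ is therefore comparable to $\|z\|^2$ and decays exponentially. Interpolation and the equation give the decay of all derivatives, at a common rate.

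For the lower bound, we use logarithmic convexity \cite{AN}, after a change of variables similar to the effective velocity of \cite{Ha}. Put $\phi=p(\tilde\rho)-p(\rho)$ and $v=\tilde u-u$. Let $\epsilon$ denote any constant multiple of $e^{-\sigma_0t}$, and let $R$ denote any term with $\|R\|\le\epsilon(\|\phi\|+\|v\|_{H^1})$. Since $p_t+u\cdot\nabla p+\gamma p\dv u=0$, we have
\[
\phi_t+u\cdot\nabla\phi+c\dv v=R,\qquad\rho v_t=\cL v-\nabla\phi+R .
\]
Define $Y=(y,w)$ by the Fourier coefficients $y_0=\phi_0$, $w_0=v_0$ and
\[
y_k=\phi_k-\frac{i\omega_k^-}{|k|^2}\,k\cdot v_k,\qquad w_k=v_k+\frac{ik}{\omega_k^+}\,\phi_k\qquad(k\ne0).
\]
The corrections have order $-1$, and $\omega_k^+\ne\omega_k^-$. Hence this map is an isomorphism of $L^2\times L^2$, and also of $L^2\times H^1$. It diagonalizes the constant coefficient system, and we obtain
\[
y_t+u\cdot\nabla y=-\Omega_-y+R,\qquad\rho w_t=-\Omega_+w+R .
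\]
Here $\Omega_-$ is the multiplier $\omega_k^-$. The multiplier $\Omega_+$ equals $\omega_k^+$ along $k$ and $\beta|k|^2$ on $k^\perp$, and both vanish at $k=0$. We used that a multiplier of order $-1$ maps $u\cdot\nabla\phi$ and $(\rho^{-1}-1)(\cL v-\nabla\phi)$ to terms of type $R$.

Write this system as $JY_t=-AY+GY+R$, where $J=\operatorname{diag}(1,\rho)$ and $A=\operatorname{diag}(\Re\Omega_-,\Re\Omega_+)\ge0$. The operator $G$ consists of the transport term and of a skew-adjoint multiplier of finite rank which commutes with $A$. Since $\Re\omega_k^-=c+O(|k|^{-2})$, integration by parts gives
\[
|\Re\langle GY,Y\rangle|+|\Re\langle J^{-1}GY,AY\rangle|\le\epsilon\|Y\|^2 .
\]
As long as $E=\langle JY,Y\rangle$ is positive, put $N=\langle AY,Y\rangle/E$ and $W=AY-NJY$. Then $\langle W,Y\rangle=0$ and $\|R\|^2\le\epsilon(1+N)E$. Therefore
\begin{align*}
EN'&=2\Re\langle Y_t,W\rangle-N\langle J_tY,Y\rangle\\
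&\le-2\langle J^{-1}W,W\rangle+2\Re\langle J^{-1}R,W\rangle+\epsilon(1+N)E\le\epsilon(1+N)E .
\end{align*}
Since $\epsilon$ is integrable, $N$ stays bounded. Also $E'\ge-C(1+N)E$. Thus $E(t_0)>0$ implies $E(t)\ge E(t_0)e^{-C(t-t_0)}$ for all $t\ge t_0$.
\end{proof}

Applying the lemma to $z$ and its translates in a direction $e$, we see that
\begin{equation}\label{flat}
\sigma(e\cdot\nabla z)=\infty\quad\Longrightarrow\quad e\cdot\nabla z\equiv0 .
\end{equation}

\subsection{Asymptotic expansions}

A \emph{term} of index $(k,\omega)$ is a function $a(t)e^{ik\cdot x-\omega t}$, where $a$ is a polynomial. Let $\sigma^*(f)\ge\sigma(f)$ be the supremum of the $S$ for which $f$ is a finite sum of terms plus $O(e^{-St})$. The terms with $\Re\omega<\sigma^*(f)$ are uniquely determined by $f$. If $\sigma(f)<\sigma^*(f)$, the terms with $\Re\omega=\sigma(f)$ form a nonzero finite sum $f_*$, the \emph{leading part}, and $\sigma(f-f_*)>\sigma(f)$. Differentiation lowers neither $\sigma$ nor $\sigma^*$, and
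\begin{equation}\label{product}
\sigma(fg)\ge\sigma(f)+\sigma(g),\qquad\sigma^*(fg)\ge\min\{\sigma^*(f)+\sigma(g),\ \sigma(f)+\sigma^*(g)\}.
\end{equation}
By Taylor's formula, a smooth function of $z$ has $\sigma^*\ge\sigma^*(z)$, and
\begin{equation}\label{gain}
\sigma^*(\mathcal N(z))\ge\sigma^*(z)+\sigma_0 .
\end{equation}

A \emph{slow sum} is a series of modes with exponents $\omega_k^-$ and rapidly decreasing amplitudes. Since $\omega_k^-\to c$, a slow sum has $\sigma^*>c$ only if it is finite.

\begin{lemma}\label{duhamel}
Let $y$ be smooth with mean zero.

(i) If $y_t=\beta\Delta y+F$, then $\sigma^*(y)\ge\sigma^*(F)$.

(ii) If $y_t=\mathcal Ay+F$, then $\sigma^*(y)\ge\min\{c,\sigma^*(F)\}$. If moreover $\sigma^*(F)>c$, there is a slow sum $y_{\rm sl}$ with $\sigma^*(y-y_{\rm sl})\ge\sigma^*(F)$.
\end{lemma}

\begin{proof}
Take $S<\sigma^*(F)$, different from $c$ and from the real parts of the exponents. It is then at a positive distance from all of them. After subtracting a finite sum of terms from $y$, we may assume $F=O(e^{-St})$. Expand in eigenvectors; the spectral projections grow at most polynomially in $k$. Each component solves an equation $\dot a=-\omega a+b$. If $\Re\omega>S$, then $a=O(e^{-St})$ by Duhamel's formula. If $\Re\omega<S$, then
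\[
a(t)=a_\infty e^{-\omega t}-\int_t^\infty e^{-\omega(t-t')}b(t')\,dt',
\]
and the integral is $O(e^{-St})$. The constants in these bounds and the amplitudes $a_\infty$ decrease rapidly in $k$. Only finitely many components have $\Re\omega<S$, apart from the slow ones when $S>c$. Finally, the slow sums obtained for two values $S>c$ differ by a finite sum, so one of them serves for all $S$.
\end{proof}

\begin{proposition}\label{expansion}
Let $z,\tilde z$ be regular solutions with the same density and zero momentum. Then $\sigma^*(z),\sigma^*(\tilde z),\sigma^*(Z)\ge c$. There is a slow sum $z_{\rm sl}$ such that $z-z_{\rm sl}$, $\tilde z-z_{\rm sl}$ and $Z-z_{\rm sl}$ all have $\sigma^*>c$. If $z_{\rm sl}$ is finite, then $\sigma^*(z)=\sigma^*(\tilde z)=\infty$.
\end{proposition}

\begin{proof}
By \eqref{gain} and lemma~\ref{duhamel}, $\sigma^*(z)\ge\min\{c,\sigma^*(z)+\sigma_0\}$, so $\sigma^*(z)\ge c$. The lemma then gives $z_{\rm sl}$ with $\sigma^*(z-z_{\rm sl})\ge\sigma^*(z)+\sigma_0$. If $z_{\rm sl}$ is finite, this forces $\sigma^*(z)=\infty$. The same holds for $\tilde z$. A slow mode is determined by its density component, so the two slow sums differ by a finite sum. The statements on $Z$ follow from \eqref{product} and Taylor's formula.
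\end{proof}

\section{Proof of the main result}\label{sec-proof}

Suppose first that $(\rho,u)$ is a plane wave, and rotate the axes so that it depends only on $(t,x_1)$. Let $\chi(t,x_1)$ be a smooth periodic solution of
\[
\rho(\chi_t+u_1\partial_1\chi)=\beta\partial_1^2\chi,\qquad\chi(0)\not\equiv0,\qquad\int\rho(0)\chi(0)=0 .
\]
By the maximum principle and parabolic regularity, $(\rho,u+\chi e_2)$ is a regular solution. It has the same density and momentum as $(\rho,u)$. Thus (i) implies (ii).

For the converse, suppose that $z$ is not a plane wave, and that $\tilde z\ne z$ has the same density and momentum. If $\tilde z$ is a plane wave, then $\rho$ is invariant under the translations in some direction, while $z$ is not. In that case we replace $\tilde z$ by a translate of $z$. We may therefore assume that
\begin{equation}\label{hyp}
m\not\equiv0,\quad\text{and neither $z$ nor $\tilde z$ is a plane wave.}
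\end{equation}
We will derive a contradiction, first when $z_{\rm sl}$ is infinite, and then when it is finite.

\subsection{The case of infinitely many slow modes}

Here the slow modes of high frequency act as probes of the velocity.

\begin{lemma}\label{probe}
Suppose that $z_{\rm sl}$ is infinite. Let $b$ be a real, divergence-free field with mean zero and $\sigma:=\sigma(b)<\infty$. Assume that
\[
b_t=\beta\Delta b+\Gamma(b,Z)+F_1,\qquad B(b,Z)=F_2,
\]
where $\sigma(F_i)>\sigma$ and $\sigma^*(F_i)>\sigma+c$. Then $\sigma^*(b)\ge\sigma+c$, and $b_*$ is a sum of shear modes. The wave vectors of $b_*$, and all but finitely many of those of $z_{\rm sl}$, lie on one line through $0$.
\end{lemma}

\begin{proof}
Lemma~\ref{duhamel} and \eqref{product} give $\sigma^*(b)\ge\min\{\sigma^*(b)+\sigma_0,\sigma+c\}$, hence $\sigma^*(b)\ge\sigma+c$. The leading part solves the heat equation. Its wave vectors therefore form a finite set $K=-K$ on a circle centered at $0$.

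By \eqref{product}, both $B(b-b_*,Z)$ and $B(b_*,Z-z_{\rm sl})$ have $\sigma^*>\sigma+c$. So $B(b_*,z_{\rm sl})$ has this property too. Each of its Fourier coefficients is a finite combination of the exponentials $e^{-(\sigma+\omega_l^-)t}$. These exponents are distinct for distinct $|l|$, and tend to $\sigma+c$. It follows that
\begin{equation}\label{shell}
B(b_*,z_{\rm sl}^{\varkappa})=0\quad\text{for all large }\varkappa,
\end{equation}
where $z_{\rm sl}^\varkappa$ is the part of $z_{\rm sl}$ with $|l|=\varkappa$. Fix a large $\varkappa$ for which this part is nonzero, and let $K'=-K'$ be its set of wave vectors.

A generic linear form has unique maximum points $k$ on $K$ and $l$ on $K'$. The frequency $k+l$ occurs only once in \eqref{shell}. By lemma~\ref{nonzero}, $l=\theta k$, where $\theta>1$ is the ratio of the radii. Every point of $K$ or $K'$ is such a maximum point, so $K'=\theta K$.

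If $K$ is not contained in a line, it has two neighboring points $k,k'$ which are not parallel. The form $(k+k')\cdot x$ is maximal on $K$ exactly at $k$ and $k'$. Since $\theta\ne1$, the frequency $k+\theta k'$ then occurs only once in \eqref{shell}. This contradicts lemma~\ref{nonzero}.
\end{proof}

Suppose that $z_{\rm sl}$ is infinite. By lemma~\ref{decay}, $0<\sigma(m)<\infty$, so lemma~\ref{probe} applies to $b=m$. We rotate the axes so that the resulting line is $\R e_1$.

Put $\zeta=(\partial_2z,\partial_2\tilde z)$. By \eqref{flat} and \eqref{hyp}, $\sigma_1:=\sigma(\zeta)$ is finite. Since $\partial_2z_{\rm sl}$ is a finite sum, $\sigma^*(\zeta)>c$. The two components of $\zeta$ solve the differentiated equation \eqref{eqz}, with sources satisfying $\sigma^*\ge\min\{\sigma^*(\zeta)+\sigma_0,\sigma_1+c\}$. Their slow sums in lemma~\ref{duhamel} must be finite, and so $\sigma^*(\zeta)\ge\sigma_1+c$. Consequently, $\Gamma(m,\partial_2Z)$ and $B(m,\partial_2Z)$ have
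\[
\sigma\ge\sigma(m)+\sigma_1,\qquad\sigma^*\ge\sigma(m)+\sigma_1+c .
\]
The field $b=\partial_2m$ satisfies
\begin{equation}\label{eqb}
b_t=\beta\Delta b+\Gamma(b,Z)+\Gamma(m,\partial_2Z),\qquad B(b,Z)=-B(m,\partial_2Z).
\end{equation}
If $\sigma(b)<\sigma(m)+\sigma_1$, then lemma~\ref{probe} puts the wave vectors of $b_*$ on $\R e_1$. This is impossible for a derivative in $x_2$.

Hence $\sigma(b)\ge\sigma(m)+\sigma_1>\sigma_1$. Then $\partial_2z$, $\partial_2\tilde z$ and $\partial_2Z$ have the same leading part $\zeta_*$. It is a nonzero finite sum of modes, with wave vectors outside $\R e_1$. Since $\sigma(B(b,Z))>\sigma(m)+\sigma_1$, the second equation in \eqref{eqb} gives $B(m_*,\zeta_*)=0$. Take the largest indices of $m_*$ and of $\zeta_*$, for the lexicographic order on $\R^2\times\mathbb C=\R^4$. Their sum occurs only once in $B(m_*,\zeta_*)$, and its coefficient is nonzero by lemma~\ref{nonzero}. This is a contradiction.

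\subsection{An order on the terms}

From now on $z_{\rm sl}$ is finite. Then $z$, $\tilde z$, $m$ and $Z$ have asymptotic expansions to all orders, and the equations hold term by term. We write $z_g$, $m_g$, and so on, for the coefficients at an index $g$.

Let $\Sigma$ be the set of nonempty finite sums of indices occurring in $z$ or $\tilde z$. It contains the indices of $m$ and $Z$, and it has finitely many elements with $\Re\omega$ below any bound. Call an element \emph{primitive} if it is not a sum of two elements of $\Sigma$. Every element is a sum of primitive ones. The nonlinear terms do not contribute at a primitive index. Such an index is therefore a mode index, and the corresponding terms of $z$ and $\tilde z$ are modes, not both zero. Only finitely many slow indices belong to $\Sigma$, since their exponents are bounded.

We now choose an order in which the powers of a single mode precede all other terms. Let $\ell(\omega)=\Re\omega+\delta\,\Im\omega$. For small $\delta$ outside a countable set, $\ell$ is positive on the mode exponents and injective on their rational span. Choose $\eta\in\R^2$ which is not orthogonal to any nonzero vector $\ell(\omega)k'-\ell(\omega')k$, with $(k,\omega)$ and $(k',\omega')$ in the rational span of $\Sigma$, nor to any nonzero vector of $\Z^2$.

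On the mode indices in $\Sigma$, the ratio $\eta\cdot k/\ell(\omega)$ tends to $0$ as $|k|\to\infty$. It takes positive values, because the solutions are real. Let $g=(k_0,\omega_0)$ be a maximum point, and define the additive \emph{weight}
\[
\wt(k,\omega)=\ell(\omega)-\ell(\omega_0)\,\frac{\eta\cdot k}{\eta\cdot k_0}.
\]
It has the following properties.
\begin{itemize}
\item It is nonnegative on $\Sigma$. Only finitely many mode indices in $\Sigma$ have weight below a given bound.
\item On the rational span of $\Sigma$, it vanishes exactly on $\Q g$, by the choice of $\eta$ and $\delta$.
\item The elements of $\Sigma$ of weight zero are $g,2g,3g,\dots$, and $g$ is primitive. This follows from lemma~\ref{arith}(iii).
\end{itemize}
We order indices first by weight and then by $\Re\omega$. This total order $\prec$ is compatible with addition. Every nonempty subset of $\Sigma$ has a least element, and the least element of $\Sigma$ is $g\succ0$.

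We rotate the axes and rescale $x$ by $|k_0|$ and $t$ by $|k_0|^2$, so that $k_0=e_1$. This replaces $c$ by $c/|k_0|^2$, and all wave vectors have real algebraic coordinates. An index is \emph{oblique} if its wave vector is not in $\R e_1$. Oblique elements of $\Sigma$ have positive weight. By \eqref{flat} and \eqref{hyp}, both $z$ and $\tilde z$ have oblique terms.

\subsection{The density determines the first term}

\begin{proposition}\label{first}
We have $z_g=\tilde z_g\ne0$.
\end{proposition}

\begin{proof}
This is clear if $g$ is acoustic, since the densities agree. Let $g=(e_1,\beta)$ be a shear index, and put $E=e^{ix_1-\beta t}$. Write $q_g=\alpha e_2$ and $\tilde q_g=\tilde\alpha e_2$. By symmetry we may assume $\alpha\ne0$.

\emph{Step 1: a recursion for the density.} The part of weight zero of the first solution is $\rho=1$, $u=\alpha Ee_2$. Indeed, this is an exact solution, and $2g,3g,\dots$ are not mode indices. The oblique terms of least weight in $(\rho,u)$ form a nonzero formal solution $(r,v)$ of the system linearized at this flow. With $w=v_1$, $d=\dv v$ and $D=\partial_t+\alpha E\partial_2$, that system gives
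\begin{gather*}
Dr+d=0,\qquad Dw+c\,\partial_1r=\beta\Delta w+(1-\beta)\partial_1d,\\
Dd+\alpha E\,\partial_2(2iw-\beta r)+c\Delta r=\Delta d .
\end{gather*}
These equations split over the classes of indices modulo $\Z g$. Fix a class on which $(r,v)\ne0$, and write its indices as $((\xi_j,l_2),S_j)$, where $\xi_j=\xi_0+j$, $S_j=S_0+\beta j$ and $l_2\ne0$. The coefficients vanish for $j$ sufficiently negative. Put
\[
a=il_2\alpha,\qquad L_j=\xi_j^2+l_2^2,\qquad T_j=S_j^2-S_jL_j+cL_j .
\]
Using the first equation to eliminate $d$ from the third, we get
\begin{equation}\label{coef}
\begin{gathered}
d_j=S_jr_j-ar_{j-1},\\
(\beta L_j-S_j)w_j+aw_{j-1}+i\xi_j\big(cr_j-(1-\beta)d_j\big)=0,\\
2iaw_{j-1}=T_jr_j+a(L_j-2S_{j-1})r_{j-1}+a^2r_{j-2}.
\end{gathered}
\end{equation}
If the coefficients depend on $t$, then $S_j$ stands here for $S_j-\partial_t$. The sequence $(r_j)$ is not zero, since otherwise $d$, $w$ and then $v_2$ would vanish. Eliminating $d$ and $w$ gives
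\begin{equation}\label{rec}
F_jr_{j+1}+aG_jr_j+a^2H_jr_{j-1}+a^3r_{j-2}=0,
\end{equation}
where, with $\xi=\xi_j\to\infty$,
\begin{align*}
F_j&=(\beta L_j-S_j)T_{j+1}=-\beta^2\xi^5+O(\xi^4),\\
G_j&=(\beta L_j-S_j)(L_{j+1}-2S_j)+T_j-2\xi\big(c-(1-\beta)S_j\big)=\beta\xi^4-2\beta^2\xi^3+O(\xi^2),\\
H_j&=(1+\beta)L_j-S_j-2S_{j-1}-2(1-\beta)\xi=(1+\beta)\xi^2-(2+\beta)\xi+O(1).
\end{align*}
For large $j$, the operator $F_j$ preserves the degree in $t$, so the degrees of the $r_j$ are bounded. We replace $r_j$ by its coefficient of the highest power of $t$ occurring in the sequence. This gives a nonzero numerical solution of \eqref{rec}. As $a\ne0$, the recursion can be solved backwards, so infinitely many $r_j$ are nonzero.

\emph{Step 2: the second flow.} We have shown that the density has infinitely many terms of one weight. Every index of $\tilde z$ is a sum of mode indices occurring in $\tilde z$. If $\tilde\alpha=0$, all of these have positive weight, and $\tilde z$ has finitely many terms of each weight. Hence $\tilde\alpha\ne0$, and step 1 applies to $\tilde z$ as well. For both flows, the least oblique weight is that of the density. Therefore the same sequence $(r_j)$ also satisfies \eqref{rec} with $\tilde a=il_2\tilde\alpha$ in place of $a$.

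\emph{Step 3: the sequence determines $a$.} Suppose that $a\ne\tilde a$. Combining the two recursions, we obtain
\begin{align*}
G_jr_j+(a+\tilde a)H_jr_{j-1}+(a^2+a\tilde a+\tilde a^2)r_{j-2}&=0,\\
-(a\tilde a)^{-1}F_jr_{j+1}+H_jr_{j-1}+(a+\tilde a)r_{j-2}&=0 .
\end{align*}
The first relation, at $j$ and $j+1$, gives $r_{j+1}=O(\xi^{-4})r_{j-1}+O(\xi^{-6})r_{j-2}$, with coefficients rational in $\xi$. Inserting this in the second gives, for large $j$,
\[
r_{j-1}=\xi^{-2}\Theta(\xi)\,r_{j-2},
\]
where $\Theta$ is rational and bounded at infinity. In particular $r_j\ne0$ for all large $j$.

Divide \eqref{rec} by $a^3r_{j-2}$, and put $X=\Theta(\infty)/a$. In the limit we get $\beta X^2+(1+\beta)X+1=0$, so $X=-1$ or $X=-1/\beta$. Write $\Theta(\xi)=\Theta(\infty)(1+\kappa/\xi+O(\xi^{-2}))$. The terms of order $1/\xi$ give
\[
-\beta^2X^3+\beta X^2(2\kappa-2-2\beta)+X\big((1+\beta)\kappa-2-\beta\big)=0 .
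\]
Since $\beta\ne1$, we find $\kappa=\beta+2$ if $X=-1$, and $\kappa=-1$ if $X=-1/\beta$. So $\Theta$ determines $X$, and hence $a$. The same computation applies to $\tilde a$, with the same $\Theta$. This contradicts $a\ne\tilde a$.
\end{proof}

\subsection{The first oblique terms of the constraint}

By lemma~\ref{decay}, the expansion of $m$ is not zero. Let $f$ be its least index. The term $\Gamma$ in \eqref{eqm} does not contribute at $f$, so the corresponding term of $m$ is a shear mode. Proposition~\ref{first} gives $f\ne g$, hence $\wt(f)>0$. We write $B(m_f,Z_g)$ for the coefficient of $B$ applied to the terms of indices $f$ and $g$. At the index $f+g$, the constraint reads $B(m_f,Z_g)=0$. By lemma~\ref{nonzero},
\[
f=(\theta e_1,\beta\theta^2)\quad\text{for some rational }\theta\ne0 .
\]

Let $h$ be the least oblique element of $\Sigma$, and let $l=(l_1,l_2)$ be its wave vector. It is primitive. Let $f'$ be the least oblique index of $m$, with $f'=\infty$ if there is none. We claim that
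\begin{equation}\label{balance}
f'+g=f+h,\qquad B(m_{f'},Z_g)+B(m_f,Z_h)=0 .
\end{equation}

An oblique term of $\Gamma(m,Z)$ or $B(m,Z)$ has index at least $f'+g$ if its factor from $m$ is oblique, and at least $f+h$ if its factor from $Z$ is oblique. In particular, if $f'\prec f+h$, then the term of $m$ at $f'$ is a shear mode. If $f'+g\prec f+h$, the constraint gives $B(m_{f'},Z_g)=0$, contrary to lemma~\ref{nonzero}. So $f'+g\succeq f+h$. Then $f'\succ h$, so that $m_h=0$ and $Z_h=z_h=\tilde z_h\ne0$. By lemma~\ref{nonzero}, $B(m_f,Z_h)\ne0$. This term must be cancelled, which proves \eqref{balance}.

Thus $f$ and $f'$ are shear indices, and the exponents of $h$ and $g$ differ by an element of $\F$. By lemma~\ref{arith}, there are two cases.
\begin{itemize}
\item[(S)] Both $g$ and $h$ are shear indices. Then $\theta\ne1$. By \eqref{balance}, $|l+(\theta-1)e_1|^2+1=\theta^2+|l|^2$, that is, $l_1=1$.
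\item[(A)] Both are acoustic, with the same exponent $\omega$, and $|l|=1$. By \eqref{balance}, $|l+(\theta-1)e_1|^2=\theta^2$, that is, $(\theta-1)(l_1-1)=0$. Since $l_2\ne0$, we get $\theta=1$.
\end{itemize}
In these two cases the quadratic terms can cancel, and we must go to the next order.

No $h+\varsigma g$ with rational $\varsigma>0$ is a mode index. In case (S) this would require $(1+\varsigma)^2=1+\varsigma$, and in case (A) it is excluded by lemma~\ref{arith}. So the elements of $\Sigma$ of weight $\wt(h)$ are $h,h+g,h+2g,\dots$. Comparing weights, we see that the constraint at the index $f+h+g$ is
\begin{equation}\label{cubic}
B(m_{f'},Z_{2g})+B(m_{f'+g},Z_g)+B(m_f,Z_{h+g})+B(m_{f+g},Z_h)=0 .
\end{equation}
The coefficients $Z_{2g}$ and $Z_{h+g}$ are determined by $z_g$ and $z_h$ through \eqref{eqz}. The coefficients $m_{f+g}$ and $m_{f'+g}$ are determined through \eqref{eqm}, with the sources
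\[
\Gamma(m_f,Z_g)\quad\text{and}\quad\Gamma(m_{f'},Z_g)+\Gamma(m_f,Z_h),
\]
because $f+g$ and $f'+g$ are not shear indices. Finally, $m_{f'}$ is determined by \eqref{balance}. Each term of \eqref{cubic} is thus proportional to the product of the amplitudes of $z_g$, $z_h$ and $m_f$. We may normalize these three amplitudes, and we take $m_f=e_2$.

\paragraph{Case (S).}
Normalize $q_g=e_2$ and $q_h\cdot e_1=1$. We use \eqref{coef} on the class $h+\Z g$, with $a=il_2$, $w_0=1$ and $r_0=d_0=0$. Put $L=4+l_2^2$, $y=l_2^2/L$ and $S=\beta(2+l_2^2)=\beta L(1+y)/2$. At the index $h+g$ we find
\[
r_1=\frac{-2l_2}{S^2-SL+cL},\qquad d_1=Sr_1,\qquad w_1=-\frac{il_2y}{2\beta}-\frac{2id_1}L .
\]
Let $b_0$ and $b_1$ be the first components of $m_{f'}$ and $m_{f'+g}$. Then \eqref{balance} gives $b_0=-\theta$, and \eqref{eqm} gives $2\beta\theta b_1=-il_2(1+b_0)$. Also $Z_{2g}=0$ and $m_{f+g}=0$. After division by $il_2$, equation \eqref{cubic} reads
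\[
2ib_1+2i\theta w_1+2d_1-(L+4\theta+\theta^2)r_1=0,
\]
or
\[
\frac{l_2}{\beta\theta}\big[1-\theta+\theta^2y\big]+\big[\beta(1+y)(L+2\theta)-(L+4\theta+\theta^2)\big]r_1=0 .
\]
Here $r_1\notin\F$, and all the other quantities lie in $\F$. So both brackets vanish. The first gives $\theta>1$ and $y=(\theta-1)/\theta^2\le1/4$. Then $\beta(1+y)\le15/16$, and the second bracket is negative. This is a contradiction.

\paragraph{Case (A).}
Normalize $r_g=r_h=1$. We have $c=\omega(1-\omega)$, so every coefficient in \eqref{cubic} is a rational function of $\omega$ over $\F$. Since $\omega$ is transcendental over $\F$, equation \eqref{cubic} is an identity of rational functions. We compare their degrees at $\omega=\infty$.

The two brackets \eqref{symbol} occurring in \eqref{balance} are equal. Hence $m_{f'}\cdot e_1=-l_2$, and $m_{f'}$ has degree $0$. The momenta $q_g$ and $q_h$ have degree $1$. The sources for $m_{f+g}$ and $m_{f'+g}$ have degree at most $1$, and the symbol of $\partial_t-\beta\Delta$ at these indices has degree $1$. So $m_{f+g}$ and $m_{f'+g}$ have degree at most $0$.

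At $h+g$, the source in the momentum equation has degree at most $2$. Put $L=|l+e_1|^2\in(0,4)$. To find the density and the transverse momentum, we divide by
\[
4\omega^2-2\omega L+cL=(4-L)\omega^2-L\omega\qquad\text{and}\qquad\beta L-2\omega,
\]
respectively. The longitudinal momentum follows from the continuity equation. Thus $s_{h+g}$ has degree at most $0$, and $U_{h+g}$ has degree at most $1$. The last three terms of \eqref{cubic} therefore have degree at most $1$.

It remains to compute $Z_{2g}$. The part of weight zero is a longitudinal wave depending on $x_1+i\omega t$. Integrating \eqref{NS} once for this wave gives
\[
U=-i\omega s\,e_1,\qquad\omega^2s+\frac c\gamma\big((1-s)^{-\gamma}-1\big)=-i\omega\,\partial_1s .
\]
At the index $2g$ we obtain $s_{2g}=\frac{\gamma+1}2(1-\omega)$. By \eqref{symbol}, the first term of \eqref{cubic} is
\[
-il_2(\gamma+1)(1-\omega)\big[2(l_1+2)\omega-|l+2e_1|^2\big].
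\]
It has degree exactly $2$, since $l_2\ne0$ and $|l_1|<1$. This contradicts \eqref{cubic}.

Hence \eqref{hyp} is impossible, and theorem~\ref{main} is proved.\qed

\section{Additional study in dimension $n$}\label{sec-nd}

We return to the original units, in any dimension. Assumption~\ref{ass} and knowledge of the momentum are no longer needed.

\subsection{A formula for the velocity}

\begin{theorem}\label{formula}
There are polynomials $Q,P_1,\dots,P_n$ in $\rho$, $\rho^\gamma$ and finitely many space-time derivatives of $\rho$, depending only on $n,\gamma,\mu,\lambda$, with the following properties.
\begin{enumerate}
\item[(i)] Every smooth solution of \eqref{NS} with $\rho>0$, on any open set, satisfies $Q[\rho]\,u=P[\rho]$.
\item[(ii)] For an open dense set of smooth periodic initial data with positive density, $Q[\rho](0,x)\ne0$ for almost every $x$. A solution with such data is determined, among all smooth solutions, by its density on any interval $[0,T]$, $T>0$.
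\end{enumerate}
\end{theorem}

The idea is that small scale perturbations of the density are transported by $u$, so that $u$ can be read from their characteristics. We make this precise with the differentials of \cite{Jo}. We use three standard facts in characteristic zero (see \cite{Ko}). A tensor product of field extensions has no nonzero nilpotents. A radical ideal stable under given derivations is an intersection of stable prime ideals. A derivation of a field extends to any larger field.

\begin{proof}
Regard $\rho>0$, $u$ and their space derivatives as independent real variables. Let $\mathcal R$ be the ring of functions which are polynomials in these variables, $\rho^{-1}$ and $p=\rho^\gamma$. These functions are analytic, so $\mathcal R$ has a field of fractions $K_0$. The total derivatives $\partial_1,\dots,\partial_n$, and $\partial_t$ defined by \eqref{NS}, are commuting derivations of $K_0$. Let $K_1$ be the subfield generated over $\R$ by $\rho$, $p$ and all the space-time derivatives of $\rho$. We claim that each $u_i$ belongs to $K_1$.

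Otherwise, $u_i\otimes1-1\otimes u_i\ne0$ in $K_0\otimes_{K_1}K_0$ for some $i$. Divide by a stable prime ideal which avoids this element, and take fractions. We obtain a differential field $K\supset K_0$ containing a second solution $(\rho,u+w)$, with the same $p$ and with $w\ne0$. Thus
\begin{equation}\label{eqw}
\dv(\rho w)=0,\qquad\rho\big[w_t+((u+w)\cdot\nabla)w+(w\cdot\nabla)u\big]=\cL w .
\end{equation}

Let $\mathcal D$ be the ring of differential operators in $(t,x)$ with coefficients in $K$, and let $\mathcal D_j$ consist of those of order at most $j$. The space $\Omega_{K/\R}$ of K\"ahler differentials is a $\mathcal D$-module, with $\partial(dg)=d(\partial g)$. The element $dp/p-\gamma\,d\rho/\rho$ is annihilated by each derivation. We take the quotient by the line it spans, and denote by $r,a,b$ the images of $d\rho,du,dw$. They satisfy the linearizations of \eqref{NS} and \eqref{eqw}.

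The elements $\partial_x^\alpha r$ and $\partial_x^\alpha a_i$ are linearly independent over $K$. Indeed, the partial derivatives with respect to the variables of $\mathcal R$ extend to $K$, and they define dual linear forms on the quotient. Any $\mathcal D$-linear relation between $r$ and $a$ can be reduced to one without time derivatives, by means of the $n+1$ linearized equations \eqref{NS}. It is therefore a combination of these equations. Their principal symbols are, up to sign, the rows of
\[
\begin{pmatrix}\tau+u\cdot\xi&\rho\,\xi^T\\0&\cL(\xi)\end{pmatrix},\qquad\det\cL(\xi)=\mu^{n-1}\nu|\xi|^{2n}.
\]
These rows are independent over $K[\tau,\xi]$, so the terms of highest order in a combination cannot cancel. We conclude:
\begin{quote}
$(*)$ In the principal symbol of any relation between $r$ and $a$, the coefficient of $r$ is divisible by $\tau+u\cdot\xi$.
\end{quote}

Now put $M'_j=\mathcal D_jr+\sum_i\mathcal D_ja_i$ and $M_j=M'_j+\sum_i\mathcal D_{j+1}b_i$. Let $M'\subset M$ be the unions over $j$. In the graded module $\gr M=\bigoplus M_j/M_{j-1}$, the linearizations of the momentum equation and of \eqref{eqw} give
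\[
\cL(\xi)a=0,\qquad(w\cdot\xi)\,r=0,\qquad\cL(\xi)b=\rho\,(w\cdot\xi)\,a .
\]
Hence the nonzero polynomial $H(\xi)=(w\cdot\xi)|\xi|^{4n}$ annihilates $\gr M$. If $e=4n+1$ is its degree, then $H(\partial_x)M_j\subset M_{j+e-1}$.

The graded module associated with the filtration $M'\cap M_j$ is a submodule of $\gr M$, so it is finitely generated over $K[\tau,\xi]$. Lifting its generators shows that $M'\cap M_j\subset M'_{j+j_0}$ for some fixed $j_0\ge0$. For $N>j_0$, it follows that
\[
H(\partial_x)^Nr\in M'\cap M_{N(e-1)}\subset M'_{Ne-1}.
\]
This is a relation between $r$ and $a$ with principal symbol $(H(\xi)^N,0)$. Since $H$ does not depend on $\tau$, it contradicts $(*)$. The claim is proved.

Clearing denominators gives $Qu=P$ in $\mathcal R$, with $Q\ne0$ in $\mathcal R$. This proves (i).

For (ii), view $Q$ as a nonzero analytic function of finitely many space derivatives of the data. Consider the data for which $x\mapsto Q[\rho](0,x)$ has no zero of infinite order. They form an open set, by compactness of the torus. This set contains all trigonometric polynomial data with $Q[\rho](0,0)\ne0$. These are dense, because trigonometric polynomials realize any finite set of derivatives at a point. The zeros of a smooth function with no zero of infinite order lie in countably many smooth hypersurfaces, so they have measure zero. For such data, (i) determines $u(0)$ from the density. Uniqueness of smooth solutions then determines $u$.
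\end{proof}

\subsection{An observer with density observations}

By theorem~\ref{formula}, the feedback $Q[\rho]^2(u-\hat u)$ can be computed without knowing $u$. We insert the observed density in the momentum equation, and define
\begin{equation}\label{obs}
\rho[\hat u_t+(\hat u\cdot\nabla)\hat u]+\nabla p(\rho)=\cL\hat u-\tfrac12\big(\rho_t+\dv(\rho\hat u)\big)\hat u+\varphi(t)\,Q[\rho]\big(P[\rho]-Q[\rho]\hat u\big).
\end{equation}
Both correction terms vanish when $\hat u=u$.

\begin{proposition}\label{observer}
Let $(\rho,u)$ be a regular solution such that $Q[\rho]\ne0$ for almost every $(t,x)$. There is a gain $\varphi\ge0$, constant on each interval $[j,j+1)$ and computed from the density on that interval, with the following property. For every $d>0$ there is $C_d$ such that every solution $\hat u$ of \eqref{obs}, continuous in time and smooth on each of these intervals, satisfies, as long as it exists,
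\[
\|\hat u(t)-u(t)\|\le C_d\,e^{-dt}\,\|\hat u(0)-u(0)\| .
\]
\end{proposition}

\begin{proof}
Multiply the equation for $v=\hat u-u$ by $v$, and integrate. The first correction term cancels the cubic terms. By Young's inequality,
\[
\frac d{dt}\int\rho|v|^2+\mu\|\nabla v\|^2+2\varphi\|Q[\rho]v\|^2\le C\int\rho|v|^2,
\]
where $C$ does not depend on $t$, $\varphi$ or $\hat u$. Let $\Lambda(t,\varphi)$ be the minimum of $\mu\|\nabla v\|^2+2\varphi\|Q[\rho]v\|^2$ under the condition $\int\rho|v|^2=1$. By Rellich's theorem, it increases to infinity with $\varphi$, for almost every $t$. By monotone convergence, we can choose $\varphi$ on $[j,j+1)$ so that $\int_j^{j+1}\Lambda\,dt\ge j$. Gronwall's lemma gives the result.
\end{proof}

The same estimate holds for the Galerkin approximations of the equation for $v$, and gives a global weak solution with this bound from any initial guess in $L^2$. The hypothesis on $Q[\rho]$ involves only the observed field. It holds, for instance, for a real-analytic regular solution whose data belong to the set in theorem~\ref{formula}(ii).

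\section{Conclusion}\label{sec-conclude}

In the linear theory of \cite{AAR}, density observations miss the whole incompressible part of the velocity. For regular two-dimensional solutions with known momentum, and under assumption~\ref{ass}, we have shown that this loss occurs only for plane waves. In every dimension, the density determines the flow for an open dense set of data, through a local formula.

Several questions remain. We do not know whether assumption~\ref{ass} or the knowledge of the momentum can be removed from theorem~\ref{main}, nor whether a finite observation time always suffices. In three dimensions, a flow which is invariant in one direction has an invisible velocity component, and we do not know whether these are the only unobservable flows. Finally, our proof does not bound the order of $P$ and $Q$, and the observer \eqref{obs} differentiates the data. It would be useful to find a density feedback with the same convergence which is robust to noise.

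\end{document}
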